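# Data-driven Predictive Control of Uncertain Acyclic Flow Networks via Linear Programming and Disturbance Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the design of speed limits from $N$ independent samples of uncertain initial densities, inflows and ramp ratios. For one highway, Li, Fooladivanda and Martínez reduced this problem to a nonconvex mixed-integer program with an out-of-sample certificate. We show that a linear program suffices, on every acyclic network, if speeds range over an interval and may react to measured past disturbances. We assume known bounds on the uncertain variables and on peak-to-mean ratios, and allow arbitrary dependence within a sample. The program of order $k$ has polynomial size for fixed $k$. Its certificate matches the expected flow of the best admissible open-loop control, up to a factor $1+\eta_k$ and an error of order $N^{-1/2}$. We also bound the probability that a congestion constraint is exceeded by more than this factor plus a chosen margin. The number $\eta_k$ decays factorially, and is zero if no route crosses more than $k$ uncertain junctions. Rounding to a sufficiently fine finite set of speeds adds an error proportional to its spacing. In contrast, the open-loop program is NP-hard to approximate already on three segments.

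## I. Introduction

Predictive controllers for transportation systems must act before demand and route choices are known, and often have only samples of these quantities. Such a controller needs a guarantee on unseen data, and it has to be computable. Meeting both requirements is difficult for control-affine systems, where the control multiplies an uncertain state.

*Distributionally Robust Optimization* (DRO) addresses the first requirement [2]. Li, Fooladivanda and Martínez [1] applied it to a highway with $n$ segments and horizon $T$. Their main result [1, Theorems III.1 and III.2] certifies the expected flow of a fixed open-loop control, using a Wasserstein radius of order $N^{-1/(nT)}$. It also reformulates the maximization of this certificate as a finite-dimensional program. That program is nonconvex and mixed-integer, and no polynomial running time is established. The guarantee presupposes that the control avoids congestion almost surely. Later work obtained radii of order $N^{-1/2}$ for broad classes of losses [3]–[5]. Those results improve the statistical rate, but do not make the control problem convex.

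Convex formulations of traffic control are available under other models of uncertainty. For deterministic data, one can optimize over flows and recover speeds by division [6], [7]. Schmitt and Lygeros [8] treat worst-case demands and fundamental diagrams by monotonicity, and Ben-Tal et al. [9] apply affine decision rules to uncertain demand. Dynamic programming solves certain positive bilinear problems whose optimal cost is linear [10]. The problem in [1] combines state constraints with ramp ratios that are random, time-varying and dependent. Its trajectories are therefore polynomials in the uncertainty, with possibly exponentially many terms. We ask: *Can a convex program of moderate size compete with every admissible open-loop control and certify its own solution?*

*Statement of Contributions.* We work on acyclic networks, under the known bounds of Assumption II.1. 1) We construct linear programs whose solutions define causal feedback laws with speeds in an interval. We prove a certificate for the computed law, a comparison with the true open-loop optimum, and a bound on overload probabilities (Section III). If the total ramp variability along routes is bounded, a fixed accuracy in both flow and constraints takes polynomial time. 2) We round these laws to a sufficiently fine finite set of speeds, with an error independent of the horizon (Section IV). 3) We prove that the program of [1] is NP-hard to approximate, on instances where our method takes polynomial time. We also show that, when zero speed is allowed, the growth of our exponent with the accuracy is optimal under a hardness hypothesis for noisy parities (Section V).

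The gain comes from feedback, so we do not solve the open-loop program of [1] itself. Our guarantees concern one planning horizon of the free-flow model used there.

Several ingredients are known. Affine and polynomial disturbance feedback appear in [11], [12], and our expansion is a truncated Volterra series. Competing with a hard class through low-degree polynomials follows the idea of [13]. The overload bound uses the sparsification argument of [14], and the rounding rule is a form of sum-up rounding [15]. The main new step is a truncation that the bilinear system can realize causally, and whose remainder is controlled by linear constraints.

*Notation:* Vector inequalities, minima, positive parts and the product $\circ$ are componentwise. The symbols $\mathbb P$ and $\mathbb E$ refer to a fresh realization of the uncertainty, and $\mathrm{Prob}^N$ refers to the samples.

## II. Problem Formulation

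We describe the class of systems, identify the highway of [1] within it, and then state the benchmark.

### A. General Flow Network

Let $\mathcal E=\{1,\dots,n\}$ be the segments, let $\mathcal A\subset\mathcal E\times\mathcal E$ be an acyclic set of links, and let $\mathcal T=\{0,\dots,T-1\}$. The densities $\rho$, outflows $f$ and inflows $d$ obey
$$
\rho(t+1)=\rho(t)+h\circ(d(t)-f(t)),\quad f(t)=u(t)\circ\rho(t),\quad d(t)=\omega(t)+K(t)f(t). \tag{1}
$$
For a link $a=(s,e)$, the matrix $K(t)$ has the gain $\kappa_a(t)$ in row $e$ and column $s$. Its other entries are zero. The uncertainty $\varpi=(\rho(0),\omega,K)$ has an unknown law, from which we have i.i.d. samples $\varpi^{(1)},\dots,\varpi^{(N)}$.

Speeds lie in $[\underline\gamma,\bar\gamma]$, where $0\le\underline\gamma<\bar\gamma$ and $0<h_e\bar\gamma\le1$. Hence, for a fixed array of speeds, the trajectory $z=(\rho(t),f(t),d(t))_{t\in\mathcal T}$ is nonnegative and nondecreasing in $\varpi\ge0$. We call this property *monotonicity*.

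Segment $e$ has free-flow speed $\bar u_e\ge\bar\gamma$, jam density $\bar\rho_e$ and capacity $0<\bar f_e<\bar u_e\bar\rho_e$. Its backward wave speed $w_e$ is determined by
$$
\bar f_e+w_e\bar f_e/\bar u_e=w_e\bar\rho_e. \tag{2}
$$
The *loads* of $z$ are
$$
\frac{f_e(t)+w_e\rho_e(t)}{w_e\bar\rho_e},\qquad \frac{d_e(t)}{\bar f_e},\qquad \frac{d_e(t)+w_e\rho_e(t)}{w_e\bar\rho_e}, \tag{3}
$$
where the last two are included only for segments with a predecessor. These are at most $3nT$ linear forms $\ell_i(z)$ with nonnegative coefficients. Put
$$
\ell(z)=\max_i\ell_i(z),\qquad H(z)=\frac1T\sum_{e,t}f_e(t),\qquad C=\sum_e\bar f_e .
$$

An *open-loop control* is a deterministic $u\in[\underline\gamma,\bar\gamma]^{nT}$. Its trajectory is $z^u$, and $\hat H(u)$ is the sample average of $H(z^u)$. A *causal law* chooses $u(t)\in[\underline\gamma,\bar\gamma]^n$ as a measurable function of $\rho(0)$ and of $\omega(s),K(s)$ for $s<t$.

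### B. Highway Traffic Model

In [1] the links are $(e-1,e)$, only $\omega_1$ is nonzero, and the speeds belong to a finite set $\Gamma$. The gains are $(1-r^{\rm o}_{e-1}(t))/(1-r^{\rm in}_e(t))$ with ramp ratios in $[0,1)$, so they can take any positive value. The critical-density constraint of [1] says that the first load in (3) is at most one. The demand constraints say the same of the other two.

The certificate $J(u)$ of [1] is the infimum of the expected value of $T^{-1}\sum_{e,t}u_e(t)\rho_e(t)$ over a set of laws of $\rho$. These laws are supported where $\rho\ge0$ and the critical-density constraint holds. They lie within Wasserstein distance $\epsilon$, for the $1$-norm, of the empirical law. Problem (P3) of [1] is equivalent to maximizing $J$ over those $u\in\Gamma^{nT}$ whose sample trajectories meet the demand constraints.

### C. Formulation of the Control Problem

An open-loop control is *$\lambda$-admissible* if $\ell(z^u)\le\lambda$ almost surely. Our benchmark is
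$$
V(\lambda)=\sup\{\mathbb E\,H(z^u): u\text{ is }\lambda\text{-admissible}\}. \tag{P}
$$
On a highway with $\Gamma\subset[\underline\gamma,\bar\gamma]$, the value $V(1)$ is at least that of the stochastic problem in [1].

We call the $n(T+1)$ scalars $\rho_e(0)$ and $\omega_e(t)$ the *inputs*, and denote them by $\varpi_o$.

**Assumption II.1 (Known bounds).** There are known numbers $\bar\varpi_o\ge0$, $\chi\ge1$, $\underline\kappa_a>0$ and $b_a\ge0$ such that, almost surely,
$$
0\le\varpi_o\le\bar\varpi_o\le\chi\,\mathbb E\varpi_o,\qquad \underline\kappa_a\le\kappa_a(t)\le(1+b_a)\underline\kappa_a .
$$

Such numbers exist whenever the inputs are nonnegative and bounded and the gains lie in a compact subset of $(0,\infty)$. No independence between components of $\varpi$ is required. Write
$$
\varpi_o=\bar\varpi_o\,\xi_o,\qquad \kappa_a(t)=\underline\kappa_a(1+b_a\xi_{a,t}),
$$
and set a variable $\xi$ to one where this leaves it undetermined. Then every $\xi$ lies in $[0,1]$, and $\mathbb E\xi_o\ge1/\chi$. Let $\underline K$ and $\bar K$ be the matrices of lower and upper gains.

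With maxima taken over directed paths $\pi$, define
$$
R=\max_\pi|\{a\in\pi:b_a>0\}|,\qquad B=\max_\pi\sum_{a\in\pi}b_a,
$$
$$
\Lambda=\max_\pi\prod_{a\in\pi}(1+b_a),\qquad \eta_k=\max_\pi\sum_{S\subseteq\pi,\ |S|>k}\ \prod_{a\in S}b_a .
$$
The subsets of size $r$ contribute at most $B^r/r!$ to the last sum. Thus
$$
\Lambda\le e^B,\qquad \eta_k\le \frac{e^BB^{k+1}}{(k+1)!},\qquad \eta_k=0\ \text{ for }k\ge R. \tag{4}
$$
For example, the five-segment simulation in [1] has $r^{\rm in}\le0.05$ and $r^{\rm o}\le0.03$. This gives $\eta_1<0.047$ and $\eta_2<0.003$.

## III. Performance Guaranteed Feedback Design

The design has four steps. We split the traffic into streams with separate speeds, show that one causal speed per segment realizes them, embed the open-loop controls, and optimize over the streams. The Appendix contains the proofs.

**Step 1: (Decomposition into streams)** Fix an integer $k\ge0$. A *word* of order $r\le k$ is a list
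$$
c=(o,(a_1,t_1),\dots,(a_r,t_r)),\qquad (a_j,t_j)\in\mathcal A\times\mathcal T,
$$
and its weight is $\psi_c=\xi_o\prod_j\xi_{a_j,t_j}\in[0,1]$. It represents traffic that stems from input $o$ through the excess gains at the listed crossings. The number of words is
$$
D\le n(T+1)(1+|\mathcal A|T)^k .
$$
Each word $c$ of order $k$ also has a *tail* $c*$, with $\psi_{c*}=\psi_c$, which bounds all further excess. Words and tails are called *streams*.

A *plan* assigns to each stream a deterministic triple $z_c=(\rho_c,f_c,d_c)$ satisfying
$$
\begin{gathered}
\rho_c(t+1)=\rho_c(t)+h\circ(d_c(t)-f_c(t)),\qquad d_c(t)=g_c(t)+K_cf_c(t),\\
\underline\gamma\,\rho_c(t)\le f_c(t)\le\bar\gamma\,\rho_c(t).
\end{gathered}\tag{5}
$$
Here $K_c=\underline K$ for words and $K_c=\bar K$ for tails. The initial densities and the feeds $g_c$ are zero, with the following exceptions.

- For $c=(o)$, set $\rho_{c,e}(0)=\bar\varpi_o$ if the input is $\rho_e(0)$, and set $g_{c,e}(t)=\bar\varpi_o$ if it is $\omega_e(t)$.
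- For $c'=(c,(a,t))$ with $a=(s,e)$, set $g_{c',e}(t)=b_a\underline\kappa_af_{c,s}(t)$.
- For a tail, set $g_{c*}(t)=(\bar K-\underline K)f_c(t)$ for all $t$.

All these conditions are linear in the plan, and they imply $z_c\ge0$. The *envelopes* of a plan are
$$
z^-(\varpi)=\sum_{\text{words }c}\psi_c z_c,\qquad z^+(\varpi)=\sum_{\text{streams }c}\psi_c z_c .
$$

**Step 2: (Realization by feedback)** For each word $c$ of order $k$, choose speeds $v_c\in[\underline\gamma,\bar\gamma]^{nT}$ with $f_{c*}=v_c\circ\rho_{c*}$. Let $\hat z_c$ solve (1) with zero initial density, speeds $v_c$, the actual gains $K(t)$, and $(K(t)-\underline K)f_c(t)$ in place of $\omega(t)$. Define
$$
z=(\rho,f,d)=z^-+\sum_{c\text{ of order }k}\psi_c\hat z_c,\qquad u_e(t)=\frac{f_e(t)}{\rho_e(t)}, \tag{6}
$$
with $u_e(t)=\bar\gamma$ when $\rho_e(t)=0$. Evaluating this law takes one simulation of (1) per tail.

**Lemma III.1 (Every plan is realizable).** *Under Assumption II.1, formula (6) defines a causal law. Its trajectory is $z$, and $z^-\le z\le z^+$.*

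**Step 3: (Open-loop controls as plans)** An open-loop control $u$ determines a plan by setting $f_c=u\circ\rho_c$ for every stream.

**Lemma III.2 (Accuracy of the envelopes).** *Under Assumption II.1, this plan satisfies*
$$
z^-\le z^u\le z^+\le(1+\eta_k)z^-,\qquad \sum_{\text{streams }c}z_c\le\chi\Lambda\,\mathbb E z^u .
$$

**Step 4: (Tractable program and certificate)** For a level $\lambda>0$, consider
$$
\begin{aligned}
\max_{\text{plans}}\quad&\frac1N\sum_{l=1}^NH\big(z^-(\varpi^{(l)})\big)\\
\text{s.t.}\quad&\ell\big(z^+(\varpi^{(l)})\big)\le(1+\eta_k)\lambda,\qquad l=1,\dots,N,\\
&\ell\Big(\sum_{\text{streams }c}z_c\Big)\le\chi\Lambda\lambda .
\end{aligned}\tag{LP$_k$}
$$
This is a linear program with $O(nTD)$ variables and $O(nT(D+N))$ constraints. Its last constraint limits overfitting.

**Theorem III.1 (Performance guarantees of the linear program).** *Let Assumption II.1 hold. Fix $k\ge0$, $\lambda,\theta>0$ and $\beta\in(0,1)$, and suppose that a $\lambda$-admissible open-loop control exists. Put*
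$$
\epsilon_N=\chi\Lambda\lambda C\sqrt{\frac{\log(4D/\beta)}{2N}},\qquad M=\Big\lceil\frac{2\chi^2\Lambda^2}{\theta^2}\log(4N)\Big\rceil,
$$
$$
\alpha_N=\frac{2M\log(D+1)+2\log(2/\beta)}{N}.
$$
*Almost surely, $(\mathrm{LP}_k)$ has an optimal plan. Let $\hat J$ be its optimal value minus $\epsilon_N$. With $\mathrm{Prob}^N$-probability at least $1-\beta$, the trajectory $z$ of the law (6) has all of the following properties, for every optimal plan:*

1. *(Certificate)* $\ \mathbb E\,H(z)\ge\hat J$.
2. *(Comparison with the optimum)* $\ \hat J\ge V(\lambda)/(1+\eta_k)-2\epsilon_N$.
3. *(Overload)* $\ \mathbb P\big(\ell_i(z)>(1+\eta_k+\theta)\lambda\big)\le\alpha_N$ *for every load $\ell_i$.*

**Remark III.1 (Congestion and running time).** Given $\delta\in(0,1)$, choose $k$ with $\eta_k\le\delta$, and take $\theta=\delta$ and $\lambda=1/(1+2\delta)$. If a $\lambda$-admissible control exists, the probability that any load exceeds one during the horizon is at most $3nT\alpha_N$. For given $\chi$ and $\Lambda$, the quantities $\epsilon_N/C$ and $\alpha_N$ depend on the network and horizon only through $\log D=O((k+1)\log(2nT))$. For bounded $B$, (4) permits
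$$
k=O\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)\qquad(\delta\to0). \tag{7}
$$
The program is solvable in time polynomial in $n$, $T$, $D$, $N$ and the bit length of the data. Thus bounded $B$ and fixed $\delta$ give polynomial time. If $R$ is bounded instead, the choice $k=R$ gives polynomial time with no truncation error.

**Remark III.2 (Comparison with the certificate of [1]).** On a highway, take $k\ge R$ and $\lambda=1$. Let $u\in\Gamma^{nT}$ be $1$-admissible, as required in [1], and let $\gamma_+$ be the least positive element of $\Gamma$. Lemma III.2 gives $\hat J\ge\hat H(u)-\epsilon_N$ almost surely.

Now multiply every sample density with $u_e(t)>0$ by $1-s$, where $s\in[0,1]$. This preserves the support constraint, reduces the flow by $s\hat H(u)$, and has transport cost at most $sT\hat H(u)/\gamma_+$. Hence $J(u)\le(\hat H(u)-\gamma_+\epsilon/T)^+$. The valid certificate $\max\{\hat J,0\}$ therefore dominates every such $J(u)$ once $\epsilon\ge T\epsilon_N/\gamma_+$. The radius of [1] meets this condition for all large $N$ when $nT>2$.

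## IV. Finite Sets of Speed Limits

We next recover speeds in a finite set $\Gamma$ with least element $\underline\gamma$, greatest element $\bar\gamma$, and largest gap $\Delta$. Let $\iota$ be the indicator vector of the segments without a predecessor. The nominal flow profile $x=(I-\underline K)^{-1}\iota$ is positive. Define
$$
\nu=\frac{\max_e\bar u_e}{\bar\gamma}\cdot\frac{\max_e\bar\rho_e/x_e}{\min_e\bar f_e/x_e},\qquad \tau=4\Lambda\nu\Delta .
$$
Neither constant depends on the horizon or the sample size.

**Theorem IV.1 (Causal rounding).** *Let Assumption II.1 hold and let $\tau\le1$. Given a causal law with trajectory $z^\star$, there is a causal $\Gamma$-valued law whose trajectory satisfies, almost surely,*
$$
\ell(z)\le(1+\tau)\ell(z^\star),\qquad H(z)\ge H(z^\star)-\tau C\,\ell(z^\star).
$$
*The new law takes $O(n|\Gamma|+|\mathcal A|)$ additional operations per time slot.*

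Every feasible plan of $(\mathrm{LP}_k)$ has $\ell(z^\star)\le\chi\Lambda\lambda$. On the event of Theorem III.1, the rounded law therefore has certificate $\hat J-\tau\chi\Lambda\lambda C$. Its maximal load exceeds $(1+\tau)(1+\eta_k+\theta)\lambda$ with probability at most $3nT\alpha_N$. These bounds are informative only for fine grids, and say nothing about the five-speed set simulated in [1].

## V. Limits of Computationally Efficient Algorithms

This section explains why the design uses feedback and why its order grows with the accuracy.

**Theorem V.1 (Hardness of open-loop design).** *There is a constant $\delta>0$ for which the following task is NP-hard on highways with $n=3$. Given the samples, find $u\in[1,2]^{3T}$ whose sample loads are at most $1+\delta$ and which satisfies*
$$
\hat H(u)\ge\hat H(u')-\delta
$$
*for every $u'\in\{1,2\}^{3T}$ with sample loads at most one. This holds even when such a $u'$ is known to exist. For any fixed radius $\epsilon$ and any finite $\Gamma$ with $\{1,2\}\subseteq\Gamma\subset[1,2]$, finding a $\delta/2$-optimal solution of Problem (P3) of [1] is also NP-hard.*

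**Remark V.1 (Feedback removes this obstacle).** Under their empirical laws, the hard instances have $R=2$ and $\chi=7/3$, while $\Lambda$ and $\nu$ are polynomial in $T$. By Lemmas III.1 and III.2, $(\mathrm{LP}_2)$ with $\lambda=1$ yields a causal law that meets all sample constraints and matches the best open-loop sample flow. With a grid of polynomially many speeds, Theorem IV.1 then meets the tolerance $\delta$ in polynomial time.

For the second result, we recall *noisy parity detection*. One observes independent copies of $(s_0,\dots,s_L)\in\{\pm1\}^{L+1}$, whose first $L$ coordinates are independent and uniform. Either $s_L$ is also independent and uniform, or it is the product of $k$ fixed unknown coordinates, flipped independently with probability $1/4$. The task is to distinguish the two cases. Known algorithms take time $L^{\Omega(k)}$; see [17].

**Proposition V.1 (Reduction from noisy parities).** *Let $1\le k\le L$ and $\delta_k=(2k+2)^{-k-1}/(8k+16)$. There is a family of highways with*
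$$
n=k+2,\quad T=L+2,\quad [\underline\gamma,\bar\gamma]=[0,1],\quad B\le2,\quad \chi=1,\quad V(1)\ge \frac{C}{2T},
$$
*and with the following property. Suppose that on each member an algorithm with access to samples returns, with probability at least $0.9$, a causal law of expected flow at least $(1-\delta_k)V(1)$. Then one call to the algorithm and $O(\delta_k^{-2})$ simulations of its law solve noisy parity detection with probability at least $0.8$.*

On this family, Theorem III.1 attains relative accuracy $\delta$ with the order (7) and $N=O(T^2\delta^{-2}\log D)$. Also, $\log(1/\delta_k)=\Theta(k\log k)$ as $k\to\infty$. Consequently, no method can compute and evaluate such laws in time
$$
g(\delta)\,(nT)^{o(\log(1/\delta)/\log\log(1/\delta))},
$$
for any function $g$, unless detection is possible in time $g'(k)L^{o(k)}$ for some $g'$.

## VI. Conclusions

Under known bounds on the uncertainty, disturbance feedback replaces the nonconvex design of [1] by a linear program on any acyclic network. The resulting law has a flow certificate, competes with the true open-loop optimum, and has a controlled overload probability. The truncation error decays factorially, whereas open-loop design is NP-hard to approximate. We have not tested the method numerically. Coarse speed sets and guarantees across repeated replanning remain open.

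## Appendix

### Proof of Lemma III.1

Monotonicity gives $0\le\hat z_c\le z_{c*}$, and so $z^-\le z\le z^+$. Every summand of $z$ satisfies the density balance and $\underline\gamma\rho\le f\le\bar\gamma\rho$. The sum does too. Hence $u$ lies in the speed interval and $f=u\circ\rho$.

The words of order zero supply exactly $\rho(0)$ and $\omega(t)$. For a word $c$ of order less than $k$, the weighted feeds of its extensions $(c,(a,t))$ add up to $\psi_c(K(t)-\underline K)f_c(t)$. For a word of order $k$, the feed of $\psi_c\hat z_c$ is the same expression. Therefore
$$
d(t)=\omega(t)+\sum_{\text{words }c}\psi_cK(t)f_c(t)+\sum_{c\text{ of order }k}\psi_cK(t)\hat f_c(t)=\omega(t)+K(t)f(t),
$$
and $z$ solves (1).

It remains to check causality. Let $t(c)$ be the largest time in the word $c$, counting the time of its input when that input is an inflow. Put $t(c)=-1$ if no time occurs. We claim that $\rho_c(t)=f_c(t)=0$ for $t\le t(c)$. This is clear for order zero. For $c'=(c,(a,s))$ there are two cases. If $s\le t(c)$, the feed is zero by induction, and the stream vanishes. Otherwise the stream is first fed at time $s=t(c')$. This proves the claim.

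It follows that $\hat\rho_c(t)=\hat f_c(t)=0$ for $t\le t(c)$. Moreover, $\hat\rho_c(t)$ and $\hat f_c(t)$ depend only on gains before time $t$. Thus $\rho(t)$ and $f(t)$ involve only $\rho(0)$ and disturbances before time $t$. ∎

### Proof of Lemma III.2

Fix a coordinate of the trajectory, and unroll
$$
\rho(t+1)=(1-h\circ u(t))\circ\rho(t)+h\circ\omega(t)+h\circ K(t)(u(t)\circ\rho(t)).
$$
That coordinate of $z^u$ has the form
$$
\sum_{(o,P)}W_{o,P}\,\xi_o\prod_{(a,t)\in P}(1+b_a\xi_{a,t}).
$$
Here $P$ ranges over sequences of crossings, at increasing times, along directed paths. The coefficients $W_{o,P}\ge0$ are deterministic and include $\bar\varpi_o$ and the factors $\underline\kappa_a$.

All streams use the speeds $u$, so unrolling (5) gives the same coefficients $W_{o,P}$. A crossing contributes a factor $1$ if the traffic stays in a word. It contributes $b_a$ if the traffic passes to an extension or a tail, and $1+b_a$ if it is already in a tail.

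For $S\subseteq P$, let $b_S$ and $\xi_S$ be the corresponding products. When $|S|>k$, let $S'$ consist of the first $k$ crossings in $S$. The pair $(o,P)$ contributes $W_{o,P}\xi_o$ times
$$
\sum_{|S|\le k}b_S\xi_S\ \text{ to }z^-,\qquad \sum_{|S|>k}b_S\xi_S\ \text{ to }z^u-z^-,\qquad \sum_{|S|>k}b_S\xi_{S'}\ \text{ to }z^+-z^- .
$$
The first sum is at least one. The second is nonnegative and at most the third, which is at most $\eta_k$. This proves the first assertion.

The same pair contributes $W_{o,P}\sum_Sb_S\le\Lambda W_{o,P}$ to $\sum_cz_c$. It contributes at least $W_{o,P}/\chi$ to $\mathbb Ez^u$. This proves the second assertion. ∎

### Proof of Theorem III.1

Write $A=\chi\Lambda\lambda$ and $\mu=(1+\eta_k)\lambda$.

**Step 1: (Feasibility)** Almost surely all samples lie in the support of $\varpi$. By continuity, every $\lambda$-admissible $u$ satisfies $\ell(z^u)\le\lambda$ throughout that support. By Lemma III.2, its plan has $\ell(z^+)\le\mu$ on the samples, and
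$$
\ell_i\Big(\sum_cz_c\Big)\le\chi\Lambda\,\mathbb E\ell_i(z^u)\le A .
$$
Thus all these plans are feasible. The feasible set is closed, and it is bounded by induction on time in (5). The optimum is therefore attained.

**Step 2: (Expected flow)** For a feasible plan, the sum $(\rho,f,d)=\sum_cz_c$ satisfies $f_e\le\bar u_e\rho_e$ and $f_e+w_e\rho_e\le Aw_e\bar\rho_e$. By (2), $f_e\le A\bar f_e$. Hence $\sum_cH(z_c)\le AC$.

By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ all $D$ words satisfy
$$
\Big|\frac1N\sum_l\psi_c(\varpi^{(l)})-\mathbb E\psi_c\Big|\le\sqrt{\frac{\log(4D/\beta)}{2N}} .
$$
Since $H(z^-)=\sum_{\text{words}}H(z_c)\psi_c$, the objective of every feasible plan is then within $\epsilon_N$ of $\mathbb EH(z^-)$.

For an optimal plan, Lemma III.1 gives $\mathbb EH(z)\ge\mathbb EH(z^-)\ge\hat J$. For a $\lambda$-admissible $u$, Lemma III.2 shows that its plan has objective at least $\mathbb EH(z^u)/(1+\eta_k)-\epsilon_N$. Taking the supremum over $u$ proves item 2.

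**Step 3: (Overload probability)** Let $\mathcal G$ consist of the functions $(A/M)\sum_{j=1}^M\phi_j$, where each $\phi_j$ is zero or a word weight. Then $|\mathcal G|\le(D+1)^M$. Put $\mu'=\mu+\theta\lambda/2$. Except with probability at most $(D+1)^Me^{-N\alpha_N/2}=\beta/2$, we have
$$
G\in\mathcal G,\quad \max_lG(\varpi^{(l)})\le\mu'\quad\Longrightarrow\quad\mathbb P(G>\mu')\le\alpha_N/2. \tag{8}
$$

Fix samples for which (8) holds, a feasible plan, and a load $\ell_i$. The function $F=\ell_i(z^+)=\sum_c\ell_i(z_c)\psi_c$ is at most $\mu$ on the samples. By the last constraint of $(\mathrm{LP}_k)$, $F/A$ is a convex combination of zero and the word weights.

Draw $\phi_1,\dots,\phi_M$ independently according to this combination, and form $G\in\mathcal G$. For each fixed $\varpi$, Hoeffding's inequality bounds the probability of each of the events $\pm(G-F)\ge\theta\lambda/2$ by
$$
\exp\Big(-\frac{M\theta^2}{2\chi^2\Lambda^2}\Big)\le\frac1{4N}.
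$$
So $G\le\mu'$ on all samples with probability at least $3/4$.

Let $U=\{F>\mu+\theta\lambda\}$. The mean, over the draw, of $\mathbb P(U\cap\{G\le\mu'\})$ is at most $\mathbb P(U)/4$. By Markov's inequality, $\mathbb P(G>\mu')\ge\mathbb P(U)/2$ with probability at least $1/2$. Some $G$ has both properties, and (8) gives $\mathbb P(U)\le\alpha_N$. Since $\ell_i(z)\le F$, item 3 follows. The events of Steps 2 and 3 hold together with probability at least $1-\beta$. ∎

### Proof of Theorem IV.1

Let $x'=(I-\bar K)^{-1}\iota$. Expanding the inverses over directed paths gives $x\le x'\le\Lambda x$. The definitions also give
$$
\underline Kx\le x,\qquad \bar Kx'\le x',\qquad \bar Kx'-\underline Kx=x'-x. \tag{9}
$$

**Step 1: (Construction)** Let $u^\star$ be the given law, evaluated on the measured disturbances. The controller maintains auxiliary densities $p$ and $q$, with $p(0)=\rho(0)$ and $q(0)=0$. They obey the density balance in (1), with outflows $f^p=u^\star\circ p$ and $f^q=\bar\gamma q$, and with inflows
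$$
d^p=\omega+\underline Kf^p+(K-\underline K)\min\{f,f^p\},\qquad d^q=\underline Kf^q+(K-\underline K)(f-f^p)^+ .
$$
Here $f$ is the actual outflow under the rounded law. Both densities are nonnegative. Since $d^p\le\omega+Kf^p$, induction gives $p\le\rho^\star$ up to time $T$.

Put $\tilde\rho=p+q$ and $\tilde f=f^p+f^q$. Let $\tilde u_e=\tilde f_e/\tilde\rho_e\in[\underline\gamma,\bar\gamma]$, with $\tilde u_e=\bar\gamma$ if $\tilde\rho_e=0$. Define
$$
y(t)=\sum_{s<t}(f(s)-\tilde f(s)),\qquad y^0=(1-h\circ\tilde u)\circ y+h\circ\tilde u\circ\underline Ky .
$$
Obtain $u_e(t)$ by rounding $\tilde u_e(t)$ down to $\Gamma$ if $y^0_e(t)\ge0$, and up otherwise. This rule is causal and has the stated cost.

**Step 2: (Tracking error)** The inflows satisfy $d-d^p-d^q=\underline K(f-\tilde f)$. Consequently,
$$
\rho-\tilde\rho=h\circ(\underline Ky-y),\qquad y(t+1)=y^0(t)+(u(t)-\tilde u(t))\circ\rho(t).
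$$
Let $\sigma=\Delta\max_{e,\,t\in\mathcal T}\rho_e(t)/x_e$. If $|y(t)|\le\sigma x$, then $|y^0(t)|\le\sigma x$ by (9). The term added to $y^0_e(t)$ has magnitude at most $\sigma x_e$, and its product with $y^0_e(t)$ is nonpositive. By induction,
$$
|y|\le\sigma x,\qquad |f-\tilde f|\le2\sigma x,\qquad |\rho-\tilde\rho|\le2\sigma x/\bar\gamma. \tag{10}
$$

**Step 3: (Loads)** We claim that $f^q\le2\sigma(x'-x)$. This holds at time zero. If it holds at time $t$, then $(f-f^p)^+\le2\sigma x'$ by (10), and (9) gives
$$
d^q\le2\sigma\big(\underline K(x'-x)+(\bar K-\underline K)x'\big)=2\sigma(x'-x).
$$
Each $f^q_e(t+1)$ is a convex combination of $f^q_e(t)$ and $d^q_e(t)$, so the claim follows. Together with (9), (10) and $p\le\rho^\star$, it yields
$$
f\le f^\star+2\sigma x',\qquad d\le d^\star+2\sigma x',\qquad \rho\le\rho^\star+2\sigma x'/\bar\gamma. \tag{11}
$$

Since $\rho^\star_e\le\ell(z^\star)\bar\rho_e$, the last inequality implies
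$$
\sigma\le\Delta\,\ell(z^\star)\max_e(\bar\rho_e/x_e)+2\Lambda\Delta\sigma/\bar\gamma .
$$
We have $\nu\bar\gamma\ge1$ and $\tau\le1$, so $2\Lambda\Delta/\bar\gamma\le1/2$. Absorbing the last term and using the definition of $\nu$, we obtain
$$
2\sigma x'_e\le\tau\ell(z^\star)\bar f_e\,\bar\gamma/\bar u_e. \tag{12}
$$
By (11) and (12), the flows on segment $e$ increase by at most $\tau\ell(z^\star)\bar f_e$, and its density by at most $\tau\ell(z^\star)\bar f_e/\bar u_e$. By (2), each load increases by at most $\tau\ell(z^\star)$.

**Step 4: (Total flow)** Let $m=\sum_t(f^\star-f^p)$. Since $\rho^\star-p$ starts at zero and remains nonnegative,
$$
m\le\sum_t(d^\star-d^p)=\sum_t\big[K(f^\star-f^p)+(K-\underline K)(f^p-f)^+\big]\le\bar Km+2\sigma T(\bar K-\underline K)x .
$$
The matrix $(I-\bar K)^{-1}$ is nonnegative, and $(I-\bar K)(x'-x)=(\bar K-\underline K)x$ by (9). Hence $m\le2\sigma T(x'-x)$. By (10),
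$$
\sum_tf\ge\sum_tf^p-\sigma x\ge\sum_tf^\star-2\sigma Tx' .
$$
Summing over segments and applying (12) completes the proof. ∎

### Proof of Theorem V.1

We use the following result [16]: for some $c_0>0$, it is NP-hard to find an independent set of size at least $(1-c_0)\alpha$ in graphs of maximum degree three, where $\alpha$ is the independence number. Let such a graph have vertices $0,\dots,v-1$. Then $\alpha\ge v/4$.

**Step 1: (The instance)** Fix a rational $0<\delta\le1/2$. Take $T=2v+1$, $h_e=h=\delta/(2T)$, $\omega=0$, and $\bar f_e=\bar\rho_e=\bar u_e=w_e=2$. Write $\kappa_2,\kappa_3$ for the gains into segments 2 and 3.

A *test* is a pair $(S,t^*)$. Each vertex $i$ gives the test $(\{i\},v+i)$, and each edge $\{i,j\}$ gives $(\{i,j\},2v)$. For each test, include four copies of the sample with $\rho(0)=(1,0,0)$ and
$$
\kappa_2(t)=\begin{cases}1,&t\in S,\\ h,&t\notin S,\end{cases}\qquad
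\kappa_3(t)=\begin{cases}\dfrac{2}{(1+\delta)h(|S|+1)},&t=t^*,\\ 1,&t\ne t^*.\end{cases}
$$
For each test, also include three samples with $\rho(0)=(0,1,0)$ and all gains equal to one.

Let $u\in[1,2]^{3T}$, and put $X_i=u_1(i)$ and $X_S=\sum_{i\in S}X_i$. In a test sample,
$$
\rho_2(t)=h\sum_{s<t}\kappa_2(s)u_1(s)\prod_{s'<s}(1-hu_1(s'))\prod_{s<s'<t}(1-hu_2(s')).
$$
The two products together lie in $[1-\delta,1]$. Thus $(1-\delta)hX_S\le\rho_2(t^*)\le(1+\delta)hX_S$, and
$$
\frac{1-\delta}{1+\delta}\cdot\frac{X_Su_2(t^*)}{|S|+1}\le\frac{d_3(t^*)}{2}\le\frac{X_Su_2(t^*)}{|S|+1}. \tag{13}
$$

In every sample, $\rho_1+\rho_2\le1$. The tested inflow is less than 6, and all other inflows are at most 2. Hence $\rho_3\le h(2T+6)\le2\delta\le1$. The critical-density constraints therefore always hold. All loads are at most one exactly when all tested inflows are at most 2.

The densities $\rho_1,\rho_2$ stay within $\delta$ of their initial values. Consequently,
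$$
\Big|\hat H(u)-\frac{\Phi(u)}{7T}\Big|\le8\delta,\qquad \Phi(u)=\sum_t\big(4u_1(t)+3u_2(t)\big). \tag{14}
$$

**Step 2: (From independent sets to controls)** Write $Y_i=u_2(v+i)$. Set $(X_i,Y_i)=(2,1)$ on a maximum independent set, and $(X_i,Y_i)=(1,2)$ elsewhere. Set $u_2(2v)=1$ and all remaining speeds to 2. By (13), this control has sample loads at most one. Its value is $\Phi=24v+11+\alpha$.

**Step 3: (From controls to independent sets)** Let $u$ solve the stated task, and put $r=(1+\delta)^2/(1-\delta)$. By (13), $X_iY_i\le2r$ for each vertex, and $X_i+X_j\le3r$ for each edge. So $Q=\{i:X_i>3r/2\}$ is independent.

The convex function $4X+6r/X$ is at most $11r$ on $[1,2]$ and at most $10r$ on $[1,3r/2]$. Therefore
$$
\Phi(u)\le r(10v+|Q|)+14(v+1).
$$
Comparison with Step 2 through (14) gives
$$
|Q|\ge\alpha-3-11(r-1)v-119\,\delta T .
$$
For a small enough constant $\delta$ and all large $v$, this is at least $(1-c_0)\alpha$. Smaller graphs can be solved directly. This proves the first assertion.

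Finally, the empirical law belongs to the ambiguity set of [1] for every $u$, and the reward is $(2/T)$-Lipschitz in $\rho$. Thus $\hat H(u)-2\epsilon/T\le J(u)\le\hat H(u)$. When $T\ge4\epsilon/\delta$, a $\delta/2$-optimal solution of (P3) solves the first task. ∎

### Proof of Proposition V.1

Let $\zeta=1/(2k+2)$. Take $h_e=\bar u_e=w_e=1$, $\bar f_e=2$, $\bar\rho_e=4$, $\omega=0$ and $\rho(0)=(1,0,\dots,0)$. Convert an example into a sample by setting every gain at time $t\le L$ to $1+\zeta s_t$, and every gain at time $L+1$ to one. Then $\chi=1$, $C=2n$, and $B=2(k+1)\zeta/(1-\zeta)\le2$.

Under any law, the density balance gives
$$
\sum_tf_1(t)\le1,\qquad \sum_tf_e(t)\le\sum_td_e(t)\le(1+\zeta)\sum_tf_{e-1}(t)\quad(e\ge2).
$$
Since $(1+\zeta)^{k+1}<2$, all densities and flows are below 2. All loads are therefore at most one, and $0\le TH\le2n$.

In the independent case, causality makes $f_{e-1}(t)$ independent of the gains at time $t$. Hence $\mathbb Ed_e(t)=\mathbb Ef_{e-1}(t)$, and every causal law has $\mathbb E[TH]\le n$.

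In the parity case, let $t_1<\dots<t_k$ be the hidden coordinates, and put $t_{k+1}=L$ and $t_{k+2}=L+1$. Set $u_e(t_e)=1$ and all other speeds to zero. The total outflow of segment $e$ is $\prod_{j<e}(1+\zeta s_{t_j})$. Its mean is one for $e<n$, and $1+\zeta^{k+1}/2$ for $e=n$. Thus $TV(1)\ge n+\zeta^{k+1}/2$. In the independent case, the same control with any choice of $t_1<\dots<t_k$ gives $TV(1)\ge n$. So $V(1)\ge C/(2T)$ in both cases.

Since $\delta_k=\zeta^{k+1}/(8n)$, a successful run in the parity case returns a law with
$$
\mathbb E[TH]\ge(1-\delta_k)\big(n+\zeta^{k+1}/2\big)\ge n+2n\delta_k .
$$
By Hoeffding's inequality, $O(\delta_k^{-2})$ simulations on fresh examples distinguish this from $\mathbb E[TH]\le n$ with error probability at most $0.1$. ∎
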